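# Learning Minimal Latent Directed Information Trees in Continuous Time: Identifiability and Exponential Lower Bounds

Claude

*Autonomous unpublished manuscript*

***Abstract*—Etesami, Kiyavash and Coleman learn a latent tree of random processes by counting time delays. We study how far this program extends to continuous time, where there is no delay to count. We consider trees of Markov jump processes with at most $q$ states per node, independent nondegenerate initial states and bounded rates. Suppose that each parent acts additively on its child's rates and that different parent states give different rates. Then a minimal tree is identifiable from an arbitrarily short initial interval, with no rank or faithfulness condition. The cost, however, changes abruptly with $q$. For $m$ observed processes and a small fixed margin in these assumptions, the worst-case total observation time is polynomial in $m$ when $q=2$. When $q\ge3$, its logarithm is $m^{\log_2(q-1)}$ up to a factor $O(\log m)$. When $q\ge4$, the optimal number of unit-length records is $\exp(\Theta(m^{\log_2(q-1)}\log m))$. The lower bounds hold for every estimator and use one fixed positive kernel on all arrows. For non-additive positive rates that satisfy an explicit condition on each arrow, identifiability persists and the exponent of $m$ grows by at most 2.**

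## I. Introduction

A latent directed information tree describes interacting random processes, each driven by at most one other, of which only some are recorded. Learning the tree means finding both the hidden processes and the arrows.

Etesami, Kiyavash and Coleman [1] proposed to do this with time delays. In discrete time, influence needs one step to cross an arrow. The time at which one process first becomes dependent on another should therefore reveal the distance to their common ancestor. Their model is motivated by coupled differential equations, but in continuous time influence can cross any number of arrows in any interval. The extension to polytrees [2] and the treatment of latent autoregressive models [3] also use discrete delays. For continuous-time Bayesian networks, structure is known to be identifiable when all nodes are observed [4].

More is known about latent trees of random variables. With uniformly nonsingular, noisy channels, polynomially many samples suffice [5], [6], [7], and polynomially many can be necessary [8]. With singular channels the tree may be unidentifiable, and learning the distribution is as hard as learning noisy parities [6]. Closest to our work, Mossel and Peres [9] and Koehler and Mossel [10] study singular channels with distinct rows on trees of large arity. The latter authors show that, for channels with second eigenvalue zero, only polynomials of degree exponential in the depth can correlate with the root. Their lower bounds concern restricted estimators, and unrestricted estimators learn their large-arity trees efficiently.

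This paper determines what can be learned for Markov jump processes, and at what cost. We replace the delay by the number of nested commutators with the generator that are needed to expose a dependence. This number equals the distance to the common ancestor, provided that the initial states are independent and nondegenerate and that each arrow separates the states of the parent (Assumptions 1 and 2). A binary child may have a parent with many states. The corresponding claim in discrete time is false (Example 2).

We then show that the resulting estimator is essentially optimal. For minimal trees with additive rates, fixed $q$ and a small fixed margin, the bounds are as follows, with $\kappa=\log_2(q-1)$.

| States | log (number of unit-length records) | log (total observation time) |
|---|---|---|
| $q=2$ | $\Theta(\log m\,\log\log m)$ | $\Theta(\log m)$ |
| $q=3$ | $\Omega(m)$ and $O(m\log m)$ | $\Omega(m)$ and $O(m\log m)$ |
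| $q\ge4$ | $\Theta(m^\kappa\log m)$ | $\Omega(m^\kappa)$ and $O(m^\kappa\log m)$ |

Thus three states force exponential cost and four force superexponential cost, although every model in the class is identifiable. We know of no earlier identifiability theorem or sample bound for this problem.

Several ingredients are borrowed. Repeated differentiation of outputs is standard in nonlinear observability [11]. Separating $q$ distinct distributions by polynomials of degree $q-1$ is familiar from mixture models [12]. The use of short distances alone comes from [5]. Estimating generator moments through locality and Markov's inequality follows [13]. Channels that pass information only when several descendants are combined appear in [9], [10]. Our contribution is that repeated readings in time can replace large arity, and that the number of readings they require governs both the upper and the lower bound.

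Sections II and III set up the model. Section IV recovers the tree from short distances, and Section V constructs and estimates the discrepancy. Section VI proves the lower bounds.

## II. Notations

Let $T$ be a rooted tree with node set $V$ and arrows directed away from the root. The observed nodes form a set $O$ of size $m\ge2$. We write $\mathrm{pa}(v)$ for the parent of $v$, and $T_v$ for the set consisting of $v$ and its descendants. The $b$th ancestor of $k$ is $k_b$, with $k_0=k$. The distance from $k$ up to the lowest common ancestor of $k$ and $j$ is $\ell(k,j)$. Trees that differ only in the names of hidden nodes are regarded as equal.

Node $v$ has a state space $S_v\subseteq\{0,\dots,q-1\}$ with at least two elements. While its parent is in state $x$, it jumps according to a rate matrix $Q_v^x$, which has nonnegative off-diagonal entries and zero row sums. The root has a single rate matrix. The joint process $X(t)$, $t\ge0$, is Markov with generator

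$$L=\sum_v L_v,\qquad (L_vg)(\xi)=\sum_z Q_v^{\xi_{\mathrm{pa}(v)}}(\xi_v,z)\,g(\xi^{v\to z}).\tag{1}$$

Here $\xi^{v\to z}$ is the configuration $\xi$ with coordinate $v$ set to $z$.

We identify a function with the operator of multiplication by it. Put $[L,A]=LA-AL$ and $\langle A\rangle=\mathbb E[(A\mathbf 1)(X(0))]$. By the Markov property, for $s_1,\dots,s_l\ge0$,

$$\mathbb E\prod_{i=0}^{l}f_i\big(X(s_1+\dots+s_i)\big)=\langle f_0e^{s_1L}f_1\cdots e^{s_lL}f_l\rangle.\tag{2}$$

A *record* of length $\tau$ is a sample of $(X_k(t))_{k\in O,\,0\le t\le\tau}$. Different records are independent.

We use two classical facts.

*Fact 1 (Markov brothers' inequality [14]):* If $p$ is a polynomial of degree at most $K$ and $0\le a\le K$, then
$$|p^{(a)}(0)|\le \frac{(2K^2/H)^a}{a!}\max_{[0,H]}|p|.$$
By finite-dimensional duality, there are finitely many points $t_i\in[0,H]$ and weights $c_i$ such that, for all such $p$,

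$$p^{(a)}(0)=\sum_ic_i\,p(t_i),\qquad \sum_i|c_i|\le \frac{(2K^2/H)^a}{a!}.\tag{3}$$

*Fact 2 (multivariate Mecke formula [15]):* Let $\Pi$ be a Poisson process with diffuse intensity $\mu$, and let $f\ge0$ be measurable. The expected sum of $f(p_1,\dots,p_n,\Pi)$ over ordered tuples of distinct points of $\Pi$ equals
$$\int\mathbb E f\big(p_1,\dots,p_n,\Pi\cup\{p_1,\dots,p_n\}\big)\,d\mu^n.$$

## III. Generative Models in Continuous Time

Equation (1) is the continuous-time form of the generative model in [1]. No two nodes jump together, and the rates of a node depend only on its own state and that of its parent. Fix a margin $\delta\in(0,1)$.

*Assumption 1:* The variables $X_v(0)$ are independent, and each takes each of its values with probability at least $\delta$. The total jump rate of every node is at most 1.

*Assumption 2:* Every arrow $u\to v$ is of one of the following two types.

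(A) For all $x\ne x'$ in $S_u$, the matrix $Q_v^x-Q_v^{x'}$ has identical rows and has an entry of absolute value at least $\delta$.

(B) All off-diagonal rates of $v$ are at least $\delta$. For all $x\ne x'$ in $S_u$, there are $y\ne z$ in $S_v$ with
$$\big|Q_v^x(y,z)Q_v^x(z,y)-Q_v^{x'}(y,z)Q_v^{x'}(z,y)\big|\ge\delta.$$

A model is *additive* if all its arrows have type (A). In that case $Q_v^x(y,z)$ is a function of $(y,z)$ plus a function of $(x,z)$. For instance, a node may follow arbitrary dynamics of its own and also, at Poisson times, redraw its state from a channel $W_v(\cdot\mid x)$ with distinct rows. Type (B) holds, for some $\delta>0$, for almost every choice of positive rates. Both conditions concern one arrow at a time.

*Definition 3.1:* A tree is *minimal* if every hidden node has at least two children. It is *$d$-shallow* if every node $v$ is at distance less than $d$ from an observed node of $T_v$, and the root is observed or has at least two children.

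*Lemma 3.2:* A minimal tree is $d$-shallow for $d=\lfloor\log_2m\rfloor+1$.

*Proof:* Suppose the nearest observed node of $T_v$ is at distance $h$ from $v$. Then $v$ has at least $2^h$ descendants at distance $h$. Their subtrees are disjoint and each contains an observed leaf, so $2^h\le m$. ∎

*Example 1:* Let $r=q-1$. For $x,z\in\{0,\dots,r\}$, put

$$\beta(z)=(-1)^z\binom rz2^{-r},\qquad W(z\mid x)=\frac1q\Big(1+\frac{x\,\beta(z)}{4r}\Big).\tag{4}$$

The $r$th finite difference annihilates polynomials of lower degree, so

$$\sum_z\beta(z)p(z)=0\quad\text{whenever }\deg p<r.\tag{5}$$

In particular, $W$ is a strictly positive channel. Give every non-root node the rates $Q^x(y,z)=W(z\mid x)-1\{y=z\}$. Let the root redraw a uniform state at rate 1, and let the initial states be independent and uniform. This model is additive. The column $z=0$ shows that it satisfies both assumptions for every
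$$\delta\le\delta_q:=2^{-q-1}q^{-2}.$$

For $m\ge4$, let $h=\lfloor\log_2(m-2)\rfloor$, so that $2^h\ge m/4$. Let $C$ be a complete binary tree of height $h$ with observed leaves, hidden internal nodes and top node $v$. Call the remaining observed nodes $1,\dots,m-2^h$. Make node 1 the root and the others its children. For $i=1,2$, obtain $T^{(i)}$ by making $v$ a child of node $i$. These are two different minimal trees.

*Example 2:* Take $q\ge4$ and $m=4$, so that $v$ has two observed children, 3 and 4. Run the same kernel in discrete time, drawing each non-root variable $X_w(t+1)$ from $W(\cdot\mid X_{\mathrm{pa}(w)}(t))$. By (5),
$$\sum_zW(z\mid x)\,W(z_3\mid z)\,W(z_4\mid z)$$
does not depend on $x$. Hence $(X_3,X_4)$ is independent of $(X_1,X_2)$, and $T^{(1)}$ and $T^{(2)}$ have the same observed law.

All trajectories have positive probability. The hidden node cannot be removed, because $X_3(t)$ and $X_4(t)$ are dependent given the observed past. So the recovery claim of [1, Theorems 4.2 and 5.2] needs a further hypothesis, and distinct rows are not enough. In continuous time they are enough, as we now show.

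## IV. Recovery of Latent Trees

The reconstruction in [1] uses the whole discrepancy matrix. We will only be able to estimate its small entries.

*Definition 4.1:* Distinct observed nodes $j,k$ are *close* if $\ell(j,k)\le d$ and $\ell(k,j)\le d$.

*Lemma 4.2:* A $d$-shallow tree is determined by its close pairs and the values of $\ell$ on them.

*Proof:* Attach an infinite path of dummy hidden ancestors above the root, so that $j_a$ is always defined. For $j\ne k$ and $0\le a,b\le d$,
$$j_a=k_b\iff a-\ell(j,k)=b-\ell(k,j)\ge0,$$
and this can happen only for a close pair. The data therefore determine the graph with nodes $j_a$ ($j\in O$, $a\le d$) and arrows $j_{a+1}\to j_a$ ($a<d$).

Every node of $T$ equals some $j_a$ with $a<d$. So this graph is $T$ with a finite dummy path above the root. Delete the top node as long as it is hidden and has exactly one child. What remains is $T$. ∎

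## V. A Discrepancy Measure Without Delays

Assumptions 1 and 2 are in force throughout this section. Put $r=q-1$ for the class of additive models, and $r=4(q-1)$ for the full class. Define

$$n_0=0,\qquad n_{b+1}=r(n_b+1),\qquad\text{so that}\quad n_b=r+r^2+\dots+r^b.\tag{6}$$

*Definition 5.1:* The *probes* of level 0 at $k\in O$ are the indicators $1\{\xi_k=z\}$, $0\le z<q$. A probe of level $b+1$ is a product of between 1 and $r$ factors, each of the form $A$ or $[L,A]$ with $A$ a probe of level $b$. The set of level-$b$ probes is $\mathcal P_b(k)$. The *weight* of a linear combination of probes is the sum of the absolute values of its coefficients.

As formal expressions, probes do not depend on the unknown model. Also $\mathcal P_b(k)\subseteq\mathcal P_{b+1}(k)$. By induction, a level-$b$ probe expands into a signed sum of at most $2^{n_b}$ monomials, each containing $L$ at most $n_b$ times.

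The next lemma shows that level-$b$ probes can read the state of the $b$th ancestor. Fix $k\in O$. Let $\mathcal G_0$ be the space of all functions of the configuration, and let $\mathcal G_{b+1}$ consist of those that do not depend on the coordinates in $T_{k_b}$. These spaces are nested. Each is invariant under $L$, because the complement of $T_{k_b}$ is closed under taking parents.

*Lemma 5.2:* For every ancestor $k_b$ and every $x\in S_{k_b}$, there is a linear combination $A$ of probes in $\mathcal P_b(k)$, of weight at most $\omega_b:=(2q/\delta)^{n_b}$, such that
$$Ag=1\{\xi_{k_b}=x\}\,g\qquad\text{for all }g\in\mathcal G_b.$$

*Proof:* The case $b=0$ is immediate. Let $v=k_b$, $u=k_{b+1}$, $Q=Q_v$ and $e_y=1\{\xi_v=y\}$. Let $A_y$, $y\in S_v$, be the combinations given by the induction hypothesis.

The space $\mathcal G_b$ is invariant under $L$ and the $e_y$. Hence any polynomial in $L$ and the $A_y$ agrees on $\mathcal G_b$ with the same polynomial in $L$ and the $e_y$. Since $L_w$ commutes with $e_z$ for $w\ne v$,

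$$([L,e_z]g)(\xi)=Q^{\xi_u}(\xi_v,z)\,g(\xi^{v\to z})-e_z(\xi)\,(L_vg)(\xi).\tag{7}$$

The last term vanishes if $\xi_v\ne z$, or if $g$ does not depend on $\xi_v$.

Fix $x\in S_u$. For each $x'\ne x$ we construct an operator $F_{x'}$ that keeps the parent state $x$ and removes $x'$.

*Type (A).* Choose $z$ such that $\Delta=Q^x(y,z)-Q^{x'}(y,z)$, which does not depend on $y$, satisfies $|\Delta|\ge\delta$. Put
$$F_{x'}=\frac1\Delta\Big([L,A_z]-\sum_yQ^{x'}(y,z)A_y\Big).$$
By (7), this acts on $\mathcal G_{b+1}$ as multiplication by
$$\big(Q^{\xi_u}(\xi_v,z)-Q^{x'}(\xi_v,z)\big)/\Delta.$$
By (A), the multiplier is a function of $\xi_u$ alone, so $F_{x'}$ preserves $\mathcal G_{b+1}$. The multiplier equals 1 at $x$ and 0 at $x'$. Each term of $F_{x'}$ is a single factor in the sense of Definition 5.1, and the weight is at most $2q\omega_b/\delta$.

*Type (B).* Choose $y,z$ as in (B). Write $\rho(\cdot)=Q^{\cdot}(y,z)Q^{\cdot}(z,y)$ and $\Delta=\rho(x)-\rho(x')$. Put
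$$F_{x'}=\frac1\Delta\Big(A_y+\sum_{y'\ne y}\frac{A_{y'}[L,A_y]}{Q^x(y',y)}\Big)\Big([L,A_z][L,A_y]-\rho(x')\Big).$$
Let $g\in\mathcal G_b$. By (7), at configurations with $\xi_v=y$ the second bracket multiplies $g$ by $\rho(\xi_u)-\rho(x')$. The first bracket evaluates its argument at $\xi^{v\to y}$ and multiplies by a factor that equals 1 when $\xi_u=x$. Thus
$$(F_{x'}g)(\xi)=\varphi(\xi_u,\xi_v)\,g(\xi^{v\to y}),\qquad\varphi(x,\cdot)=1,\quad\varphi(x',\cdot)=0.$$
Each term of $F_{x'}$ has between one and four factors, and the weight is at most $2q\omega_b^4/\delta^2$.

In either case, $A=\prod_{x'\ne x}F_{x'}$ acts on $\mathcal G_{b+1}$ as $1\{\xi_u=x\}$. It expands into probes of level $b+1$, with weight at most $(2q\omega_b/\delta)^r=\omega_{b+1}$. ∎

The coefficients in Lemma 5.2 depend on the unknown rates. The estimator avoids them by testing every probe.

*Definition 5.3:* For distinct $j,k\in O$ and $0\le b\le d$, let
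$$\sigma_b(k,j)=\max\big\{|\langle AB\rangle-\langle A\rangle\langle B\rangle|:\ A\in\mathcal P_b(k),\ B\in\mathcal P_d(j)\big\}.$$
Put $\theta=\delta^2/\omega_d^2$. The *discrepancy* $\gamma(k,j)$ is the least $b\le d$ with $\sigma_b(k,j)\ge\theta/2$, and is $\infty$ if there is none.

*Theorem 5.4:* The nodes $j,k$ are close if and only if $\gamma(k,j)$ and $\gamma(j,k)$ are both finite. In that case $\gamma(k,j)=\ell(k,j)$. This remains true if every $\sigma_b$ is perturbed by at most $\theta/4$.

*Proof:* It suffices to show that $\sigma_b(k,j)=0$ for $b<\ell(k,j)$, and that $\sigma_b(k,j)\ge\theta$ for a close pair with $b=\ell(k,j)$.

A probe $A\in\mathcal P_b(k)$ acts only on the coordinates in $T_{k_b}$, meaning that it is the identity on the other tensor factors. This follows by induction. For $w\notin T_{k_b}$, both $w$ and its parent lie outside $T_{k_b}$, so $L_w$ commutes with $A$. For $w\in T_{k_b}$, the operator $L_w$ acts within $T_{k_{b+1}}$.

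For a probe $B$ at $j$, the function $B\mathbf 1$ depends only on $j$ and its ancestors. If $b<\ell(k,j)$, none of these nodes lies in $T_{k_b}$. Then $AB\mathbf 1=(A\mathbf 1)(B\mathbf 1)$, and the two factors are independent at time 0. Hence $\sigma_b(k,j)=0$.

Now let $j,k$ be close, with lowest common ancestor $u$, and fix $x\in S_u$. Apply Lemma 5.2 to $u$ from $k$ and from $j$, obtaining combinations $A$ and $B$ of weight at most $\omega_d$. They satisfy
$$A\mathbf 1=B\mathbf 1=AB\mathbf 1=1\{\xi_u=x\}.$$
With $p=\mathbb P(X_u(0)=x)$, we get $\langle AB\rangle-\langle A\rangle\langle B\rangle=p(1-p)\ge\delta^2$. By bilinearity, some pair of probes achieves at least $\delta^2/\omega_d^2$ in absolute value. ∎

*Theorem 5.5:* Let $0<\tau\le1$, $0<\epsilon<1$ and $n=2n_d$. There is an estimator, depending only on $q,\delta,d,\tau$ and $r$, that recovers every $d$-shallow tree with probability at least $1-\epsilon$ from
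$$\exp(O(n\log n))\,\log(m/\epsilon)$$
records of length $\tau$. The implied constant depends only on $q,\delta,\tau$.

*Proof:* Each of $\langle AB\rangle,\langle A\rangle,\langle B\rangle$ expands into moments
$$\langle f_0Lf_1\cdots Lf_l\rangle,\qquad l\le n,\tag{8}$$
where the $f_i$ are $\{0,1\}$-valued functions of $(\xi_j,\xi_k)$. Over all pairs there are at most $m^2(n+1)2^{q^2(n+1)}$ such moments.

*Locality.* Suppose $g$ depends only on the nodes $j_a,k_a$ with $a<i$. At most $2i$ terms of (1) are then nonzero, and each has norm at most $2\|g\|_\infty$. Moreover, $Lg$ depends only on the nodes with $a\le i$. Consequently,

$$\|f_0L^{a_1}f_1\cdots L^{a_l}f_l\mathbf 1\|_\infty\le4^aa!,\qquad a=a_1+\dots+a_l.\tag{9}$$

*Required accuracy.* By (9), the moments (8) are bounded by $M=4^nn!$. If each is known within $\eta\le1$, then each $\sigma_b$ is known within $2^n\eta+2^n(2M+1)\eta$. By Theorem 5.4 and Lemma 4.2, it is enough to achieve

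$$\eta=\theta/(2^{n+4}M).\tag{10}$$

Here $\log(1/\eta)=O(n\log n)$.

*Estimation.* Let $F(s_1,\dots,s_l)$ be the function in (2). The moment (8) equals $\partial_1\cdots\partial_lF(0)$. By (9) and the multinomial theorem, the homogeneous part of $F$ of degree $a$ is at most $(4\sum_is_i)^a$ in absolute value. Put $H=\tau/(8n)$. On $[0,H]^l$, the function $F$ is then within $2^{-K}$ of its Taylor polynomial of total degree $K$.

Take $K\ge n$ and use the rule (3) with $a=1$ in each variable. From one record, compute
$$Z=\sum_{i_1,\dots,i_l}c_{i_1}\cdots c_{i_l}\prod_{p=0}^lf_p\big(X(t_{i_1}+\dots+t_{i_p})\big).$$
Then $|Z|\le R:=(2K^2/H)^n$. The rule is exact on the Taylor polynomial, so $\mathbb EZ$ differs from (8) by at most $R2^{-K}$.

For $K=\lceil C_1n\log n\rceil$ with $C_1$ large enough, this bias is at most $\eta/2$, and $\log R=O(n\log n)$. By Hoeffding's inequality, the average of $Z$ over $N$ records deviates from $\mathbb EZ$ by more than $\eta/2$ with probability at most $2\exp(-N\eta^2/(8R^2))$. A union bound over the moments finishes the proof. ∎

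In particular, two $d$-shallow models with the same observed law on some interval $[0,\tau]$ have the same tree. This includes non-root hidden nodes with a single child, which [1] discards as redundant.

For two states, longer records reduce the cost further.

*Theorem 5.6:* For additive models with $q=2$, every $d$-shallow tree can be recovered with probability at least $1-\epsilon$ from $e^{O(d)}\log(m/\epsilon)$ records of length $2d$. The implied constant depends only on $\delta$.

*Proof:* Now $r=1$, $n=2d$, and each probe is an iterated commutator of one indicator. Since $L\mathbf 1=0$, we need only the moments $\langle L^afL^bf'\rangle$ with $a+b\le n$. Here each of $f,f'$ is an indicator of one observed coordinate or the constant 1.

Call a function *simple* if it depends on one coordinate and is bounded by 1. By additivity, $L$ maps a simple function of $\xi_v$ to a function of $\xi_v$ bounded by 2 plus a function of $\xi_{\mathrm{pa}(v)}$ bounded by 4. A product of two simple functions is either simple or involves two different coordinates, in which case $L$ obeys the product rule. So $L$ maps such a product to a combination of such products whose coefficients have absolute sum at most 12. Hence
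$$|\langle L^afL^bf'\rangle|\le12^{a+b}\qquad\text{for all }a,b.$$
We may therefore take $M=12^n$ in (10), which gives $\eta=e^{-O(d)}$.

On $[0,d]^2$, the degree-$i$ part of $\langle e^{sL}fe^{tL}f'\rangle$ is at most $(24d)^i/i!$ in absolute value. Take $K=C_2d$ with an integer $C_2\ge200$. The Taylor remainder after degree $K$ is then at most $2^{-K}$.

Use (3) with $H=d$, at orders $a$ and $b$ in the two variables. For $a\le2d$ we have $(2C_2^2d)^a/a!\le C_2^{4d}e^{2d}$. The resulting statistic is thus bounded by $R=C_2^{8d}e^{4d}$. Its bias is at most $R2^{-C_2d}$, which is below $\eta/2$ for $C_2$ large enough. Hoeffding's inequality applies as before. ∎

## VI. Lower Bounds

In an additive model, Lemma 5.2 spends $q-1$ readings of a node on each reading of its parent. We show that in Example 1 no estimator can avoid this branching. Throughout this section $r=q-1$, and $n_h$ is given by (6).

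Generate the processes in the subtree $C$ as follows. Each node has an independent Poisson clock of rate 1 on $(0,\tau]$. Each ring is independently *active* with probability $1/4$, and *passive* otherwise. Time 0 counts as a passive ring at every node. At a passive ring the node draws a uniform state. At an active ring it draws from
$$W^*(z\mid x)=\frac1q\Big(1+\frac{x\,\beta(z)}r\Big),$$
where $x$ is the current state of its parent. This reproduces the rates of Example 1.

*Definition 6.1:* The *offspring* of a ring of node $u$ are the active rings of the children of $u$ that occur after it and before the next ring of $u$. Every active ring of a leaf is *informative*. An active ring of a hidden node is *informative* if it has at least $r$ informative offspring. Let $p(\tau)$ be the probability that the top node $v$ has an informative ring.

*Lemma 6.2:* The laws of a record of length $\tau$ under $T^{(1)}$ and $T^{(2)}$ are within total variation distance $p(\tau)$.

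*Proof:* Condition on the processes outside $C$ and on the times and types of the rings in $C$. These data have the same law under both trees.

The offspring relation arranges the rings into a forest, whose roots are the passive rings and the active rings of $v$. The values drawn in different components are conditionally independent. The law of a component with a passive root does not involve the parent of $v$.

Fix an assignment of values to all leaf rings. For an active ring $e$, let $\lambda_e(x)$ be the probability of the assigned values at the leaf rings descending from $e$, given that $e$ reads the parent state $x$. A leaf ring counts as descending from itself. We claim that $\lambda_e$ is affine in $x$, and is constant unless $e$ is informative.

For a leaf ring this is clear. Otherwise,
$$\lambda_e(x)=\frac1q\sum_z\Big(1+\frac{x\,\beta(z)}r\Big)\prod_{e'\text{ offspring of }e}\lambda_{e'}(z),$$
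which is affine in $x$. By induction, the product is a polynomial in $z$ whose degree is at most the number of informative offspring of $e$. If that number is less than $r$, then (5) removes the dependence on $x$. This proves the claim.

So if $v$ has no informative ring, the conditional law of the leaf paths of $C$ is the same under both trees. ∎

*Lemma 6.3:* For every $\tau>0$,
$$p(\tau)\le\frac\tau4\,2^{-n_h}.\tag{11}$$
Moreover, $p(1)\le1/(h+1)!$ if $r=1$, and $p(1)\le(2/r)^{hr^h}$ if $r\ge3$.

*Proof:* Starting from an informative ring of $v$, choose $r$ informative offspring, then $r$ informative offspring of each of these, and so on down to the leaves. Call any complete $r$-ary tree of active rings that starts at $v$, follows the offspring relation and has height $h$ a *witness*. Each ring is the offspring of at most one ring, so a witness has $1+n_h$ distinct members. Of these, $I=n_h/r$ belong to hidden nodes.

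Consider a member $e$ at a hidden node $u$ and time $t$. Let $s_1,\dots,s_r>0$ be the delays from $e$ to its chosen offspring, and let $D_e=\max_is_i$. Node $u$ has no ring in $(t,t+D_e]$. In particular, the intervals of different members at the same node are disjoint.

We use Fact 2 to count witnesses in which each set of chosen offspring is ordered. Each member contributes intensity $1/4$. A placement whose own points violate the empty-interval requirement contributes nothing. For any other placement the intervals at each node are disjoint, so they are all empty with probability $\exp(-\sum_eD_e)$.

Each of the $n_h$ members below the top has two possible nodes, given the node of its predecessor. Integrate over the time of the top member and over all delays, extending the range of each delay to $(0,\infty)$. Since
$$\int_{(0,\infty)^r}e^{-\max_is_i}\,ds=\int_0^\infty ru^{r-1}e^{-u}\,du=r!,$$
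the expected number of ordered witnesses is at most
$$\tau\,4^{-(1+n_h)}\,2^{n_h}\,(r!)^I.$$
Each witness has $(r!)^I$ orderings, and (11) follows.

Let $\tau=1$. If $r=1$, a witness consists of $h+1$ active rings, in increasing time order, along one of $2^h$ paths. The expected number of such sequences is $2^h4^{-(h+1)}/(h+1)!$.

If $r\ge3$, a witness contains $k=r^h$ active leaf rings. The total number of active leaf rings is Poisson with mean $\mu=2^h/4$. It reaches $k$ with probability at most
$$\mu^k/k!\le(e\mu/k)^k\le(2/r)^{hk}.\qquad∎$$

We can now state the main result. Consider estimators that recover every minimal tree on $m$ observed nodes, for all models in a given class, with probability at least $2/3$. Let $N^*(m)$ be the least number of unit-length records that such an estimator needs. Let $t^*(m)$ be the infimum of the total record length, when the number and lengths of the records may be chosen freely in advance.

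*Theorem 6.4:* Fix $q\ge2$ and $0<\delta\le\delta_q$, and put $\kappa=\log_2(q-1)$. For additive models satisfying Assumptions 1 and 2, the following hold as $m\to\infty$.

1) If $q=2$, then $t^*(m)=m^{\Theta(1)}$ and $N^*(m)=m^{\Theta(\log\log m)}$.

2) If $q\ge3$, then
$$2^{(m/4)^\kappa}\le t^*(m)\le N^*(m)\le\exp\big(O(m^\kappa\log m)\big).$$

3) If $q\ge4$, then $N^*(m)=\exp\big(\Theta(m^\kappa\log m)\big)$.

For the class of all models satisfying Assumptions 1 and 2, the same lower bounds hold, and $N^*(m)\le\exp(O(m^{\kappa+2}\log m))$.

*Proof:* For the upper bounds, take $d=\lfloor\log_2m\rfloor+1$ in Theorems 5.5 and 5.6, as Lemma 3.2 allows. For additive models, $n_d=d$ if $q=2$ and $n_d=O(m^\kappa)$ if $q\ge3$. For the full class, the recursion (6) has ratio $4(q-1)$, so $n_d=O(m^{\kappa+2})$.

For the lower bounds, an estimator that succeeds on both $T^{(1)}$ and $T^{(2)}$ needs the two laws of its data to be at total variation distance at least $1/3$. Total variation is subadditive over independent records. By Lemma 6.2, the record lengths must therefore satisfy $\sum_ip(\tau_i)\ge1/3$.

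By (11), this gives $t^*(m)\ge2^{n_h}$. That is at least $m/4$ for $q=2$. For $q\ge3$, we have $n_h\ge r^h\ge(m/4)^\kappa$.

Finally, $N^*(m)\ge1/(3p(1))$. By Lemma 6.3, this is at least $(h+1)!/3$ for $q=2$, and at least $(r/2)^{hr^h}/3$ for $q\ge4$. Since $h=\log_2m-O(1)$, the remaining bounds follow. ∎

The lower bounds hold even if the estimator knows all the rates and knows that the tree is one of two candidates.

## VII. Conclusion and Future Work

The discrepancy approach of [1] extends to Markov jump processes under Assumptions 1 and 2, with commutator depth in place of delay. For additive models, the sequence $n_d=(q-1)+\dots+(q-1)^d$ governs the cost. It bounds the number of time derivatives needed to read an ancestor at distance $d$. In Example 1, it also counts the updates that must occur below a node of height $d$ before its input can affect the observations.

Two gaps remain. A factor $\log m$ in the exponent is undetermined for $t^*$ when $q\ge3$, and for $N^*$ when $q=3$. Without additivity, the exponent of $m$ is only located between $\kappa$ and $\kappa+2$. Our estimator also uses independent initial states, as the delay measure of [1] does. Stationary observations and diffusions are left open.
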